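# What Does the Clock Buy? Sharp Bounds on the Trajectory Length of Classifier-Stopped Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Korolev et al. (2026) build samplers whose kernel and stopping classifier see the current state but not the step number. Any sampler can be put in this clockless form without changing its output law or its mean length. We ask what happens to the distribution of the length. For a fixed kernel, we show that the root mean square length grows by a factor of at most $1+\sqrt2$, and that a budget of $N$ steps becomes an exponential tail on the scale $eN$. Both constants are optimal. Consequently, the minimum-flow classifier is nearly optimal in every moment among all exact stopping rules. If the kernel also depended on time, the variance can reach $(N^3-N)/3$, and the gambler's ruin is exactly the worst case. Adding one level removes this loss: two levels always restore a tail on the scale $N$, and with $2\le L\le N$ levels the best worst-case variance is $\Theta(N^2/L)$. The bounds do not depend on the dimension, the target or any mixing time.

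## 1 Introduction

We study samplers that reach a distribution $\pi=r/Z$ by drawing an initial point from $p_0$, moving it a number of times and returning its last position. Most such methods consult a clock. MCMC stops after a prescribed number of iterations, and a diffusion sampler changes its kernel at every step.

Korolev et al. (2026) dispense with the clock. They run a homogeneous kernel and let a classifier $d_F(x)$ decide, from the state alone, whether to stop. Using non-acyclic GFlowNets, they characterize the exact classifiers and their smallest mean trajectory length. They also propose a multilevel scheme, which runs several such samplers in succession.

The mean length cannot show what the clock was worth, because every sampler has a clockless version with the same flow, and hence the same mean. Other features of the length matter too: a parallel batch waits for its slowest trajectory, and a cap on the number of steps introduces a bias bounded by a tail probability. We therefore ask:

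> *How much more variable can the length become when the clock is removed, and how many levels are needed to make up for it?*

Our contributions are:

1. For a fixed kernel, we prove universal moment and tail inequalities with the optimal constants $1+\sqrt2$ and $e$. They compare the minimum-flow classifier with all exact stopping rules, including those that use the whole history (§3.1).
2. For time-dependent kernels, we identify the exact worst case, a slowdown from $N$ to $N^2$ in the tail (§3.2). Flow minimization cannot prevent it (§4).
3. We show that two levels always suffice to avoid this slowdown, and we find the optimal order of the variance with $L$ levels (§3.3).

## 2 Background

### 2.1 Samplers and their flows

Let $\mathcal S$ be a standard Borel space, such as $\mathbb R^d$. A *sampler* is a random finite sequence $(X_1,\dots,X_n)$ in $\mathcal S$ with $n\ge1$ and $\mathbb E n<\infty$. We write $p_0$ for the law of $X_1$ and $\pi$ for the law of $X_n$. With the normalization $Z=1$, the *state flow* and *edge flow* are

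$$
F=\mathbb E\sum_{t=1}^{n}\delta_{X_t},\qquad M=\mathbb E\sum_{t=1}^{n-1}\delta_{(X_t,X_{t+1})}.
$$

If $M^{\rm out}$ and $M^{\rm in}$ denote the first and second marginals of $M$, flow matching reads

$$
F=p_0+M^{\rm in}=\pi+M^{\rm out}. \tag{1}
$$

We write $F(g)=\int g\,\mathrm dF$ and $\|n\|_q=(\mathbb En^q)^{1/q}$.

### 2.2 Clockless samplers

A *clockless sampler* stops at $x$ with probability $d_F(x)$ and otherwise moves according to a kernel $Q(x,\cdot)$. It is described by the sub-Markov kernel $K=(1-d_F)Q$.

**Definition 2.1 (Clockless version).** Let $p_0,\pi$ be probability measures and $M$ a finite measure satisfying (1). Their *clockless version* starts from $p_0$, uses the classifier $d_F=\mathrm d\pi/\mathrm dF$, and moves by a kernel $Q$ with $M=M^{\rm out}\otimes Q$. Equivalently, $M=F\otimes K$. Its length is denoted by $T$.

**Proposition 2.2.** *If $F(K^r1)\to0$ as $r\to\infty$, then the clockless version has flows $F$ and $M$, has output law $\pi$, and satisfies*

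$$
\mathbb P(T>r)=p_0(K^r1),\qquad \mathbb E(T-r)_+=F(K^r1),\qquad r=0,1,\dots \tag{2}
$$

*The hypothesis holds whenever $(p_0,M,\pi)$ comes from a sampler. In that case $\mathbb ET=\mathbb En$.*

This fact is standard. We include a short proof in Appendix A.1.

### 2.3 Related work on stopping rules and stationary policies

For finite chains, $\mathrm d\pi/\mathrm dF$ is the *local rule* of Lovász and Winkler (1995), which rests on the occupation identities of Pitman (1977). Theorem 3.6 of Korolev et al. (2026) is its counterpart on $\mathbb R^d$. Rules that minimize convex functions of the length, such as Root's barrier, use the clock (Rost, 1976; Gassiat et al., 2021). We know of no earlier universal comparison of the local rule with them beyond the mean. Work on non-acyclic GFlowNets likewise measures trajectory length by its mean (Brunswic et al., 2024; Morozov et al., 2025; Brunswic, 2026).

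In control theory, Definition 2.1 is the passage to a stationary policy with the same occupation measure (Altman, 1999). Laroche et al. (2022) treat general spaces, and observe in a one-state example that a deterministic length becomes geometric. Li et al. (2021) compare stationary and time-dependent policies for expected visit counts, with factors that depend on the number of states.

Our proofs borrow several ideas. Variational comparison with the symmetric part of a kernel is standard in potential theory (Gaudillière and Landim, 2014). The cosine in Theorem 3.3 is the numerical radius bound of Haagerup and de la Harpe (1992). Imitating a clock by memoryless stages is Erlang's method, whose optimality was proved by Aldous and Shepp (1987). Our last level uses the discounted form of the stationary-policy construction, with a discount factor larger than one.

## 3 The cost of removing the clock

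### 3.1 Stopping a fixed kernel

We say that a sampler *stops the kernel $Q$* if $(X_t)_{t\ge1}$ is a Markov chain with kernel $Q$ relative to some filtration, and $n$ is a stopping time of that filtration. The filtration may carry extra randomness. This covers fixed budgets, convergence diagnostics and classifiers that read the whole history. In this case the clockless version uses the same kernel $Q$.

**Theorem 3.1.** *Suppose that a sampler stops a fixed kernel.*

1. *We have $\|T\|_2\le(1+\sqrt2)\|n\|_2$.*
2. *For every real $q\ge1$, with $H_{q-1}=\int_0^1\frac{1-u^{q-1}}{1-u}\,\mathrm du$,*
$$\|T\|_q\le e^{H_{q-1}}\|n\|_q\le1.79\,q\,\|n\|_q.$$
3. *If $n\le N$, then $\mathbb P(T>kN)\le e^{-(k-1)/e}$ for all integers $k\ge1$.*

The proof is in Appendix A.2, and sharpness is shown in §4. The idea is to follow the survival function $K^r1$ in $L^p(F)$. Flow matching forces its $p$-th power to lose mass under $\pi$, and optional stopping bounds integrals under $F$ by integrals under $\pi$. When $n\le N$, the norm therefore shrinks by a factor $p^{-1/p}$ every $N$ steps. The best exponent is $p=e$.

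**Corollary 3.2.** *Let $Q$ have a unique invariant probability measure, and fix $p_0$ and $\pi$. Suppose that $d_F^*$ has the least mean length among classifiers with output law $\pi$, and that this mean is finite. Then Theorem 3.1 holds with $T$ replaced by the length $T^*$ under $d_F^*$, for every stopping time $n$ with $X_n\sim\pi$. In particular,*

$$
\|T^*\|_q\le1.79\,q\inf_{n:\,X_n\sim\pi}\|n\|_q\qquad\text{for all }q\ge1.
$$

The proof is in Appendix A.3. In the notation of Korolev et al. (2026, Theorem 3.6 and Corollary 3.7), $d_F^*=\pi/(u+n_Q^*\pi_Q)$. Minimizing the total flow thus also controls every higher moment. Moreover, if any exact rule meets a deadline $N$, then cutting $d_F^*$ off at step $kN$ causes a total variation error of at most $e^{-(k-1)/e}$.

### 3.2 Time-dependent kernels

We now allow an arbitrary sampler, such as a diffusion sampler. Let $R_m$ be the duration of the gambler's ruin, that is, the time that a simple random walk started at $1$ takes to reach $\{0,m+1\}$. Then $\mathbb ER_m=m$. For a random length $n$, we define $R_n$ using an independent walk. Let $\lambda_m=\cos\frac{\pi}{m+1}$, where in this formula only $\pi=3.14\ldots$

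**Theorem 3.3.** *For every sampler and every $z>0$,*

$$
\mathbb Ez^T\le\mathbb Ez^{R_n},\qquad \operatorname{Var}T\le\operatorname{Var}n+\tfrac13\mathbb E(n^3-n).
$$

*If $n\le N$, then also $\mathbb E(T-r)_+\le N\lambda_N^r$ for all integers $r\ge0$. For every law of $n$ with finite mean, there is a sampler for which $T$ has the law of $R_n$.*

The proof is in Appendix A.4. Since $1-\lambda_N$ has order $N^{-2}$, the worst-case tail decays on the scale $N^2$.

**Remark 3.4.** The functions $z^t$ cannot be replaced by all convex functions. Give the trajectories $(a,b,c)$, $(c,b',a)$ and $(b,c',b)$ probabilities $\frac5{14},\frac4{14},\frac5{14}$. Then $\mathbb P(T=1)=\frac{55}{126}$ and $\mathbb P(T=2)=\frac{25}{189}$. Hence $\mathbb E(3-T)_+=\frac{190}{189}$, whereas $\mathbb E(3-R_3)_+=1$.

### 3.3 Multilevel generalization

An *$L$-level sampler* runs $L$ clockless samplers in succession, starting each at the output of the previous one. This is the multilevel architecture of Korolev et al., except that we leave the intermediate distributions free. If level $\ell$ makes $D_\ell$ moves, the length is $T=1+\sum_\ell D_\ell$. The edge flow is the sum of the edge flows of the levels.

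**Theorem 3.5.** *Take any sampler with $n\le N$, and let $2\le L\le N$. There is an $L$-level sampler with the same initial law, output law and edge flow, and hence the same mean length, such that*

$$
\mathbb P(T>kN)\le e^{-L(k-9)/24}\qquad\text{for all integers }k\ge1.
$$

*If $n=N$ almost surely, then also $\operatorname{Var}T\le CN^2/L$ for a universal constant $C$. Conversely, there is a sampler with $n=N$ whose edge flow forces $\operatorname{Var}T\ge(N-1)^2/L$ for every $L$-level sampler.*

The proof is in Appendix A.5. If the original sampler uses the kernel $Q_t$ at step $t$, each level uses a state-dependent mixture of the $Q_t$.

The worst-case variance therefore falls from order $N^3$ to order $N^2$ between $L=1$ and $L=2$. For $L=2$, the second level imitates the original sampler with late steps weighted exponentially more heavily, which drives it towards termination. The first level carries all the remaining flow and hands over at a rate of order at least $1/N$ from every state.

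## 4 Extremal examples

The results are worst-case statements, so we examine them on explicit examples rather than in experiments.

**A ladder with slides.** Fix $s\in(0,1)$ and integers $b,I,\ell_0,\dots,\ell_{I-1}\ge1$. The rungs are $-b,\dots,I$. From a rung $i\in\{0,\dots,I-1\}$, the kernel climbs to $i+1$ with probability $s$. Otherwise it enters a *slide*, a private deterministic path of $\ell_i$ states that leads to rung $i-b$. The other rungs are absorbing.

The sampler starts at rung $0$ and stops when it lands from its first slide or reaches rung $I$. A classifier cannot tell whether a rung was reached by climbing or by sliding, so the clockless version may slide many times.

**Proposition 4.1.** *The constant $1+\sqrt2$ in Theorem 3.1 is optimal. For every $k\ge1$, there are $N$ and a sampler with $n\le N$ that stops a fixed kernel and satisfies*

$$
\mathbb P(T>kN)>(k+2)^{-4}e^{-(k+2)/e}.
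$$

*Hence the rate $1/e$ is optimal, and the best constant in part 2 is at least $(1-o(1))q$ as $q\to\infty$. These statements remain true for minimum-flow classifiers of reversible, uniformly geometrically ergodic kernels with positive densities on $\mathbb R^d$.*

The proof is in Appendix A.6.

**A tent.** Let $X_t=\min(t,N+1-t)$ for $1\le t\le N$. Without a clock, the sampler cannot tell whether it is ascending or descending. Its clockless version is simple random walk on $\{1,\dots,N\}$, killed on exit and folded by identifying $i$ with $N+1-i$. Thus $T$ has the law of $R_N$.

Repeating tents shows that the obvious multilevel construction fails. Cut the time axis into $L$ equal blocks and remove the clock within each block. If each block is a tent, the variance has order $N^3/L^2$, which is still cubic for bounded $L$.

The tent contains cycles that flow regularization would delete. A small perturbation makes them necessary.

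**Proposition 4.2.** *For every even $N$, there are a finite space, laws $p_0,\pi$ and kernels $Q^+,Q^-$ with the following properties. A sampler that chooses between $Q^+$ and $Q^-$ by the step number outputs $\pi$ with $n\le N$. Every clockless sampler that starts from $p_0$, uses state-dependent mixtures of $Q^\pm$ and outputs $\pi$ has $\mathbb ET^2\ge N^3/3$.*

The proof is in Appendix A.7.

## 5 Conclusion

A clock that only decides when to stop is worth a universal constant factor in each moment of the length. A clock that also selects the kernel can be worth a factor of order $N$ in the second moment, and one extra level recovers that factor.

These results concern exact policies and do not show that training finds them. In Theorem 3.5, the kernels need not be Gaussian, the intermediate laws need not be geometric interpolations, and the constants are not optimized. The best constant in part 2 of Theorem 3.1 remains open for $q\ne1,2$.

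## A Proofs of results in the main text

Throughout, $g_r=K^r1$ for $r\ge0$ and $g_r=1$ for $r<0$. These functions take values in $[0,1]$ and are nonincreasing in $r$.

### A.1 Proof of Proposition 2.2

Iterating $F=p_0+FK$ gives $F=\sum_{j<r}p_0K^j+FK^r$. If the mass of the last term tends to zero, then $F=\sum_{j\ge0}p_0K^j$, which is the state flow of the clockless version. Its edge flow is then $F\otimes K=M$, and its output law is $d_FF=\pi$. Also $F(g_r)=\sum_{j\ge0}\mathbb P(T>r+j)$, which gives (2).

Suppose that the flows come from a sampler, and let $g=\lim_rg_r$. Then $Kg=g$, so

$$
0=2F(g^2)-2F(g\,Kg)=\mathbb E\Big[g(X_1)^2+\sum_{t<n}\big(g(X_{t+1})-g(X_t)\big)^2+g(X_n)^2\Big].
$$

Thus $g$ vanishes along almost every trajectory, and $F(g)=0$. ∎

### A.2 Proof of Theorem 3.1

**Reduction to bounded length.** The measures $F$ and $M^{\rm out}$ of the stopping times $n\wedge N$ increase to those of $n$ as $N\to\infty$. Their classifiers therefore converge to $d_F$, $F$-almost everywhere. For the unstopped chain,

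$$
\mathbb P(T>r)=\mathbb E\prod_{t=1}^r\big(1-d_F(X_t)\big). \tag{3}
$$

Paths that meet a given $F$-null set contribute nothing to (3), because $p_0K^{t-1}\le F$. Fatou's lemma gives $\mathbb P(T>r)\le\liminf_N\mathbb P(T_N>r)$, where $T_N$ corresponds to $n\wedge N$. Hence $\mathbb ET^q\le\liminf_N\mathbb ET_N^q$, and we may assume $n\le N$.

**Two inequalities.** Let $\Phi$ be convex, nondecreasing and Lipschitz on $[0,1]$, with a bounded subgradient $\Phi'$. We claim that

$$
F(\Phi(g_{r-1}))-F(\Phi(g_r))\ge p_0(\Phi(g_{r-1}))+\pi\big(g_r\Phi'(g_r)-\Phi(g_r)\big),\qquad r\ge1, \tag{4}
$$

$$
F(\Phi(g_r))\le\mathbb E\sum_{u=0}^{n-1}\Phi\big(g_{r-u}(X_n)\big),\qquad r\ge0. \tag{5}
$$

For (4), bound $\Phi$ below by its tangent at $g_r(x)$ and integrate against $K(x,\cdot)$. Since $K1=1-d_F$ and $Kg_{r-1}=g_r$,

$$
K\Phi(g_{r-1})\ge\Phi(g_r)+d_F\big(g_r\Phi'(g_r)-\Phi(g_r)\big).
$$

Now integrate against $F$, using $FK=F-p_0$ and $d_FF=\pi$.

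For (5), note that $g_j\le Qg_{j-1}$ for every integer $j$. By Jensen's inequality, $u\mapsto\Phi(g_{r-u}(X_{t+u}))$ is a bounded submartingale. Optional stopping gives

$$
\mathbb E[\Phi(g_r(X_t));\,n\ge t]\le\mathbb E[\Phi(g_{r-(n-t)}(X_n));\,n\ge t].
$$

Summing over $t$ proves (5). This is the step that needs a fixed kernel.

**Part 3.** Take $\Phi(v)=v^p$ with $p>1$, and put $A_r=F(g_r^p)$ and $B_r=\pi(g_r^p)$. Then (4) and (5) give

$$
A_{j-1}-A_j\ge p_0(g_{j-1}^p)+(p-1)B_j,\qquad A_r\le\sum_{j=r-N+1}^rB_j.
$$

For $r\ge N$, sum the first inequality over $r-N<j\le r$ and apply the second. This yields

$$
pA_r+Np_0(g_r^p)\le A_{r-N}.
$$

Since $A_0=\mathbb En\le N$, we obtain

$$
A_{kN}\le Np^{-k},\qquad \mathbb P(T>kN)^p\le p_0(g_{kN}^p)\le p^{-(k-1)}. \tag{6}
$$

Choosing $p=e$ proves part 3. In particular, all moments of $T$ are finite.

**Part 1.** Let $h=\sum_{r\ge0}g_r$ and $w=h-1=Kh$. By (6) with $p=2$, we have $h\in L^2(F)$. By (2), $2F(h)=\mathbb ET^2+\mathbb En$.

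The tangent bound for the square gives $K(h^2)\ge2w\,Kh-(1-d_F)w^2=(1+d_F)w^2$. Integrating against $F$ and using $FK\le F$, we get

$$
\pi(w^2)\le F(h^2-w^2)=2F(h)-\mathbb En=\mathbb ET^2.
$$

Summing (5) over $r$ with $\Phi(v)=v$ gives $F(h)\le\mathbb E\sum_{u=0}^{n-1}(u+h(X_n))$. Therefore

$$
\mathbb ET^2\le\mathbb En^2+2\,\mathbb E[n\,w(X_n)]\le\|n\|_2^2+2\|n\|_2\|T\|_2.
$$

Solving this quadratic inequality proves part 1.

**Part 2.** Put $\Delta_r=(r+1)^q-r^q$, $c_0=1$, and $c_r=\Delta_r-\Delta_{r-1}\ge0$ for $r\ge1$. Then $t^q=\sum_rc_r(t-r)_+$ for integers $t\ge0$. For $0<a<1$, define

$$
\Psi(a)=\sum_{r\ge0}c_rF\big((g_r-a)_+\big),\qquad Y_a=\sup\{r\ge0:g_r(X_n)>a\}.
$$

By (2), $\Psi(a)\uparrow\mathbb ET^q<\infty$ as $a\downarrow0$. With $\Phi(v)=(v-a)_+$, inequality (4) gives

$$
a\,\mathbb P(Y_a\ge r)\le F\big((g_{r-1}-a)_+\big)-F\big((g_r-a)_+\big).
$$

Multiplying by $\Delta_{r-1}$ and summing by parts yields $a\,\mathbb EY_a^q\le\Psi(a)$. Since $(v-a)_+=\int_a^1\mathbf 1\{v>b\}\,\mathrm db$, inequality (5) yields

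$$
\Psi(a)\le\int_a^1\mathbb E\sum_{u=0}^{n-1}\Delta_{Y_b+u}\,\mathrm db=\int_a^1\mathbb E\big[(Y_b+n)^q-Y_b^q\big]\,\mathrm db.
$$

Set $y_b=\|Y_b\|_q/\|n\|_q$ and $B(a)=\int_a^1[(y_b+1)^q-y_b^q]\,\mathrm db$, which is finite for $a>0$. By Minkowski's inequality,

$$
a\,y_a^q\le\Psi(a)/\|n\|_q^q\le B(a).
$$

Let $V(a)=B(a)/a$ and $v=V^{1/q}$, so that $v(a)\ge y_a$ and $V(1)=0$. The function $(y+1)^q-y^q$ is nondecreasing, so for almost every $a$,

$$
-aV'=V-B'\le(1+v)^q.
$$

Divide by $a(1+v)^q$, integrate from $a$ to $1$, and substitute $u=x^{1/q}/(1+x^{1/q})$:

$$
\log\frac1a\ge\int_0^{V}\frac{\mathrm dx}{(1+x^{1/q})^q}=q\int_0^{v/(1+v)}\frac{u^{q-1}}{1-u}\,\mathrm du\ge q\log(1+v)-qH_{q-1}.
$$

Thus $B(a)=av^q\le e^{qH_{q-1}}$, and letting $a\downarrow0$ proves the first inequality of part 2. The second follows from the digamma bound $H_{q-1}\le\log q+\gamma$, where $\gamma$ is Euler's constant and $e^\gamma<1.79$. ∎

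### A.3 Proof of Corollary 3.2

We may assume $\mathbb En<\infty$. Let $F$ and $F^*$ be the flows of $n$ and $T^*$. By (1), both solve $F=p_0+(F-\pi)Q$, so $F-F^*$ is a finite invariant signed measure.

The positive part of such a measure $\mu$ is invariant, because $\mu^+Q\ge(\mu Q)^+=\mu^+$ and the masses agree. The same holds for the negative part. By uniqueness of the invariant probability measure $\pi_Q$,

$$
F-F^*=(\mathbb En-\mathbb ET^*)\,\pi_Q. \tag{7}
$$

The coefficient is nonnegative by Proposition 2.2 and the minimality of $d_F^*$. Hence $d_F^*F^*=\pi=d_FF\ge d_FF^*$, so $d_F^*\ge d_F$ holds $F^*$-almost everywhere. By (3), $\mathbb P(T^*>r)\le\mathbb P(T>r)$ for every $r$. ∎

### A.4 Proof of Theorem 3.3

Let $J_m$ be the $m\times m$ matrix with entries $1/2$ next to the diagonal and zeros elsewhere. Its spectral radius is $\lambda_m$, with a positive eigenvector. Applying (2) to the sampler that crosses $\{1,\dots,m\}$ in a uniformly random direction gives

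$$
\langle1,J_m^r1\rangle=\mathbb E(R_m-r)_+.
$$

Put $\varphi_z(t)=\sum_{r\ge0}z^r(t-r)_+$. We claim that

$$
\mathbb E\varphi_z(T)\le\mathbb E\varphi_z(R_n). \tag{8}
$$

We may assume that the right side is finite. Then $z\lambda_n<1$ almost surely, so $\mathrm{Id}-zJ_n$ is positive definite.

For fixed $j$, the bounded function $U=\sum_{r=0}^{j}z^rg_r$ satisfies $0\le U\le1+zKU$. Hence $F(U^2)\le F(U)+zF(U\,KU)$. Writing $u=(U(X_t))_{t\le n}$ and completing the square, we get

$$
\begin{aligned}
F(U)&\le2F(U)-F(U^2)+zF(U\,KU)\\
&=\mathbb E\big[2\langle u,1\rangle-\langle u,(\mathrm{Id}-zJ_n)u\rangle\big]\\
&\le\mathbb E\langle1,(\mathrm{Id}-zJ_n)^{-1}1\rangle=\mathbb E\varphi_z(R_n).
\end{aligned}
$$

Letting $j\to\infty$ and using (2) proves (8).

For $z\ne1$, $\varphi_z(t)$ equals $z^{t+1}/(z-1)^2$ plus an affine function of $t$. Since $\mathbb ET=\mathbb ER_n$, the first assertion follows. For $z=1$, $\varphi_1(t)=t(t+1)/2$, and $(\mathrm{Id}-J_m)^{-1}1$ has entries $i(m+1-i)$. Thus $\mathbb ER_m^2=m^2+(m^3-m)/3$, which gives the variance bound.

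Now let $n\le N$. The operator $K$ is a contraction on complex $L^2(F)$, because $K1\le1$ and $FK\le F$. With $u=(|g(X_t)|)_{t\le n}$,

$$
|F(\bar g\,Kg)|\le\mathbb E\langle u,J_nu\rangle\le\lambda_NF(|g|^2).
$$

So the numerical radius $w(K)=\sup_{\|g\|=1}|\langle Kg,g\rangle|$ is at most $\lambda_N$. Berger's power inequality states that $w(A^r)\le w(A)^r$ for every bounded operator $A$ on a complex Hilbert space (Pearcy, 1966). Therefore $\mathbb E(T-r)_+=F(K^r1)\le N\lambda_N^r$.

For the last assertion, use the tent of §4, on a separate copy of the state space for each value of $n$. ∎

### A.5 Proof of Theorem 3.5

**Step 1: weights.** Put

$$
j=L-2,\qquad\theta=\frac{L-1}{3(N+L-2)},\qquad\kappa=\frac\theta{1-\theta},\qquad z=\frac1{1-\kappa}.
$$

Since $2\le L\le N$, we have $\frac L{6N}\le\theta\le\frac L{3N}$, $\kappa\le\frac L{2N}\le\frac12$ and $z^{-1}\le1-\theta$.

Let $P_t$ be a sum of $t$ independent variables that equal $i\ge0$ with probability $(1-\theta)\theta^i$, and let $\rho_i(t)=\mathbb P(P_t\ge i)$. Conditioning on whether the last summand vanishes gives

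$$
\rho_i(t)-\rho_i(t-1)=\kappa\big(\rho_{i-1}(t)-\rho_i(t)\big),\qquad i,t\ge1. \tag{9}
$$

For $i\ge j$ and $1\le t\le N$,

$$
\frac{\mathbb P(P_t=i+1)}{\mathbb P(P_t=i)}=\frac{\theta(t+i)}{i+1}\le\frac13.
$$

Hence $\rho_{j+i}\le3^{-i}\rho_j$ on $\{0,\dots,N\}$. The function $W=\sum_{i\ge1}2^{i-1}\rho_{j+i}$ therefore satisfies $W\le\rho_j\le1$ and $W(0)=0$. By (9),

$$
W(t)-W(t-1)=\kappa\big(\rho_j(t)+W(t)\big),\quad\text{that is,}\quad W(t)=zW(t-1)+z\kappa\rho_j(t). \tag{10}
$$

For a weight function $w$, write $M[w]=\mathbb E\sum_{t<n}w(t)\delta_{(X_t,X_{t+1})}$.

**Step 2: the flow of the last level.** Let

$$
\mu=M[W],\qquad\sigma=z\kappa M[\rho_j]^{\rm out},\qquad\widetilde F=\sigma+z\mu^{\rm in}.
$$

By (10), and since $zW(n-1)\le W(n)\le1$,

$$
0\le\widetilde F-\mu^{\rm out}=\mathbb E\big[zW(n-1)\delta_{X_n}\big]\le\pi.
$$

So $\mu=\widetilde F\otimes\widetilde K$ for a sub-Markov kernel $\widetilde K$. Iterating $\widetilde F=\sigma+z\widetilde F\widetilde K$ gives

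$$
\widehat F:=\sum_{i\ge0}\sigma\widetilde K^i\le\sum_{i\ge0}z^i\sigma\widetilde K^i\le\widetilde F. \tag{11}
$$

Define $M_L=\widehat F\otimes\widetilde K$. Then $M_L\le\mu\le M[\rho_j]$, and

$$
M_L^{\rm in}=\widehat F-\sigma,\qquad\widehat F-M_L^{\rm out}=(1-\widetilde K1)\widehat F\le(1-\widetilde K1)\widetilde F\le\pi. \tag{12}
$$

**Step 3: the other levels.** Set $M_{L-1}=M[\rho_j]-M_L$, and $M_\ell=M[\rho_{\ell-1}-\rho_\ell]$ for $1\le\ell\le L-2$. The measures $M_1,\dots,M_L$ are nonnegative and sum to $M$. Each arises by reweighting the $t$-th move by a nonnegative function of $(t,X_t)$, which justifies the remark about mixtures of kernels. Define

$$
\pi_\ell=\pi+\sum_{i>\ell}\big(M_i^{\rm out}-M_i^{\rm in}\big).
$$

Each $\pi_\ell$ has total mass one, $\pi_0=p_0$, $\pi_L=\pi$, and $\pi_{\ell-1}+M_\ell^{\rm in}=\pi_\ell+M_\ell^{\rm out}$. For $1\le\ell\le L-2$, equation (9) gives

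$$
\pi_\ell=\mathbb E\Big[\sum_{t<n}\big(\rho_\ell(t)-\rho_\ell(t-1)\big)\delta_{X_t}+\big(1-\rho_\ell(n-1)\big)\delta_{X_n}\Big]\ge\kappa M_\ell^{\rm out}.
$$

By (12), also $\pi_{L-1}\ge\sigma\ge\kappa M_{L-1}^{\rm out}$. In particular, all $\pi_\ell$ are probability measures. Let level $\ell$ be the clockless version of $(\pi_{\ell-1},M_\ell,\pi_\ell)$.

**Step 4: exactness and durations.** For $\ell<L$, the classifier of level $\ell$ can be taken to be at least $\kappa/(1+\kappa)=\theta$ everywhere. So Proposition 2.2 applies. Implement the stopping decisions with independent uniform variables, and let $G_\ell$ count those of level $\ell$ that precede the first one below $\theta$. Then $D_\ell\le G_\ell$, and the $G_\ell$ are independent copies of a variable $G$ with $\mathbb P(G\ge r)=(1-\theta)^r$ and $\mathbb EG=1/\kappa$.

At the last level, $F_L=\pi+M_L^{\rm out}\ge\widehat F$ by (12). We may thus take $K_L=(\mathrm d\widehat F/\mathrm dF_L)\widetilde K\le\widetilde K$. By (11),

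$$
F_L(K_L^{r+1}1)\le\widehat F(\widetilde K^{r+1}1)=\sum_{i>r}\sigma(\widetilde K^i1)\le z^{-r}\widetilde F(\widetilde K1)\le z^{-r}\sum_{t<N}W(t).
$$

By (10), the last sum is at most $1/\kappa$. So Proposition 2.2 applies to this level too, and

$$
\mathbb E(D_L-r)_+\le(1-\theta)^r/\kappa=\mathbb E(G-r)_+,\qquad r=0,1,\dots
$$

Thus $\mathbb E\phi(D_L)\le\mathbb E\phi(G)$ for every convex nondecreasing $\phi$. The whole sampler has edge flow $M$ and output law $\pi$.

**Step 5: the tail.** The variable $G$ is stochastically smaller than an exponential variable of rate $\theta$, so $\mathbb Ee^{\theta G/2}\le2$. Since $T-1\le\sum_{\ell<L}G_\ell+D_L$, the Cauchy–Schwarz inequality gives $\mathbb Ee^{\theta(T-1)/4}\le2^{L/2}$. Hence

$$
\mathbb P(T>kN)\le2^{L/2}e^{-kL/24}\le e^{-L(k-9)/24}.
$$

**Step 6: the variance.** Let $n=N$ and $P=P_{N-1}$. For $\ell\le L-2$, the mean $\mathbb ED_\ell$ is the mass of $M_\ell$, so (9) gives

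$$
\kappa\,\mathbb ED_\ell=\mathbb P(P\ge\ell),\qquad\kappa\,\mathbb E(G_\ell-D_\ell)=\mathbb P(P<\ell).
$$

Each summand of $P$ has mean $\kappa$ and log moment generating function $-\log(1-\kappa(e^s-1))$, which is at most $\kappa s+2\kappa s^2$ for $|s|\le\frac12$. Chernoff's bound with $s=\pm1/(2\sqrt L)$ gives

$$
\mathbb P(|P-\mathbb EP|\ge x)\le3e^{-x/(2\sqrt L)}.
$$

Let $m=\min(\lfloor\mathbb EP\rfloor,L-2)$. Put $Z_\ell=G_\ell-D_\ell$ for $\ell\le m$, and $Z_\ell=D_\ell$ for $m<\ell\le L-2$. Since $0\le Z_\ell\le G_\ell$ and $\mathbb EG^3\le6\theta^{-3}$,

$$
\|Z_\ell\|_2\le(\mathbb EZ_\ell\,\mathbb EG^3)^{1/4}\le18^{1/4}\,\theta^{-1}e^{-|\ell-\mathbb EP|/(8\sqrt L)}.
$$

Summing over $\ell$, we find

$$
\Big\|T-1-\sum_{\ell\le m}G_\ell\Big\|_2\le\sum_{\ell\le L-2}\|Z_\ell\|_2+2\|G\|_2=O(\sqrt L/\theta).
$$

The sum $\sum_{\ell\le m}G_\ell$ has variance at most $L/\theta^2$. Therefore $\operatorname{Var}T=O(L/\theta^2)=O(N^2/L)$.

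**Step 7: the lower bound.** Let $\mathcal S$ be a single point and $n=N$. For any $L$-level sampler with this edge flow, the $D_\ell$ are independent geometric variables whose means $m_\ell$ sum to $N-1$. Thus $\operatorname{Var}T=\sum_\ell m_\ell(m_\ell+1)\ge(N-1)^2/L$. ∎

### A.6 Proof of Proposition 4.1

Put $\eta=(1-s)s^b$. For $0\le i<I$, the outgoing flow at rung $i$ is $s^i$. The terminal mass there is $\eta s^i$ if $i<I-b$, and zero otherwise. Hence $d_F=\eta/(1+\eta)$ on the rungs $0\le i<I-b$. The classifier vanishes on the remaining rungs in $[0,I)$ and inside the slides.

**The rate $1/e$.** Let $j=k+1$ and $m=j(j+1)$. Take $b=j$, $s=j/(j+1)$, $I=j^2+1$ and all $\ell_i=\ell$. Then $n\le N:=I+\ell+1$.

Consider the words made of $j$ slides and $j^2$ climbs. Each has zero net displacement, so one of its cyclic shifts stays within the rungs $0,\dots,j^2$. At least $\binom mj/m$ words therefore do so, and

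$$
\mathbb P(T>j\ell)\ge\frac1m\binom mj(1-s)^js^{m-j}(1+\eta)^{-m}\ge\frac{e^{-m\eta}}{m(m+1)}.
$$

The last step holds because $j=m(1-s)$ is a mode of the binomial law. Now $m\eta=(j+1)(1-\frac1{j+1})^{j+1}\le(j+1)/e$ and $m(m+1)<(j+1)^4$. Taking $\ell=k(I+1)$ gives $j\ell=kN$, which proves the tail bound.

Since $\|T\|_q/\|n\|_q\ge k\,\mathbb P(T>kN)^{1/q}$, the choice $k=\lceil eq\rceil$ gives the lower bound $(1-o(1))q$.

**The constant $1+\sqrt2$.** Take $\ell_i=\lceil\Lambda s^{-i/2}\rceil$. As $\Lambda\to\infty$, we have $\mathbb En^2/\Lambda^2\to(1-s)I$.

Assign the cost $s^{-i/2}$ to the slide from rung $i$, and let $Y$ be the total cost of the clockless version. Its law does not depend on $\Lambda$, and $T\ge\Lambda Y$. Let $c(i)$ be the expected cost of a run started at rung $i$. By Proposition 2.2, slide $i$ is used $(1-s)s^i$ times on average. Expanding the square and using the Markov property gives

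$$
\mathbb EY^2=(1-s)\sum_{i=0}^{I-1}\big(1+2s^{i/2}c(i-b)\big).
$$

Away from the ends of the ladder, a visit to rung $i$ has expected cost $s^{-i/2}(1-s)/(1+\eta)$. It also multiplies the expectation of $s^{-i/2}$, taken as zero after stopping, by

$$
\frac{\sqrt s+(1-s)s^{b/2}}{1+\eta}<1.
$$

Sum over any fixed number of visits, and then let that number grow. This shows that $s^{i/2}c(i)\ge\chi-o(1)$ as $\min(i,I-i)\to\infty$, where

$$
\chi=\frac{1-s}{1+\eta-\sqrt s-(1-s)s^{b/2}}=\Big(\frac1{1+\sqrt s}+s^b-s^{b/2}\Big)^{-1}.
$$

Letting $\Lambda\to\infty$ and then $I\to\infty$, we see that the supremum of $\mathbb ET^2/\mathbb En^2$ is at least $1+2s^{b/2}\chi$. With $s=2^{-1/b}$ and $b\to\infty$, this tends to $3+2\sqrt2=(1+\sqrt2)^2$.

**Regular kernels and minimal flows.** Start from one of these finite examples, and extend its stopping rule to all histories while keeping $n\le N$. On $\mathcal S\times\{0,\dots,J+N\}$, give the undirected edge between $(x,i)$ and $(y,i+1)$ the weight $\varepsilon^{-i}Q(x,y)$. Add $\varepsilon$ to the weight of every pair, including loops. The resulting random walk is reversible and has strictly positive transitions. As $\varepsilon\to0$, its probability of moving from $(x,i)$ to $(y,i+1)$ tends to $Q(x,y)$.

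Start at $(X_1,i)$ with $i$ uniform on $\{0,\dots,J-1\}$. Apply the old rule to the first coordinate, and always stop on the top layer. With probability $\varepsilon$, instead start at a uniform state and stop at once. The initial and output laws are then positive. No flow leaves the top layer, whereas every exact flow dominates $\pi$. By the argument for (7), this flow is minimal.

As $\varepsilon\to0$, the law of $n$ converges to the old one. On each of the layers $N-1,\dots,J-1$, the flow and terminal measure converge to $F/J$ and $\pi/J$. Hence each $\mathbb P(T>r)$ tends to its old value as $\varepsilon\to0$ and then $J\to\infty$. The strict tail bound persists, and so do the moment lower bounds, by Fatou's lemma.

Finally, partition $\mathbb R^d$ into cells of positive volume, one for each state. At each visit, draw a fresh point from a fixed positive density on the corresponding cell. This preserves the lengths, reversibility, uniform geometric ergodicity and minimality. ∎

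### A.7 Proof of Proposition 4.2

Let $N=2h$. The states are $1,\dots,h$ together with absorbing states $\partial_{i,+}$ and $\partial_{i,-}$ for $1\le i\le h$. From $i$, the kernel $Q^\pm$ moves to $\partial_{i,\pm}$ with probability $\varepsilon$. Otherwise it moves to $i\pm1$, clipped to $\{1,\dots,h\}$.

Start at $1$, use $Q^+$ for $h$ moves and $Q^-$ for $h-1$ moves, and stop at the end or upon absorption. Let $\pi$ be the output law.

Any sampler with output law $\pi$ reaches $\partial_{i,\pm}$ with probability $\pi(\partial_{i,\pm})$. It therefore uses $Q^\pm$ at $i$ exactly $\pi(\partial_{i,\pm})/\varepsilon$ times on average, and it stops at $i$ with probability $\pi(i)$. For a clockless sampler, these three numbers determine its decision probabilities at $i$.

As $\varepsilon\to0$, these probabilities converge to those of the clockless tent. The time spent in $\{1,\dots,h\}$ thus converges in law to $R_N$. Since $\mathbb ER_N^2=N^2+(N^3-N)/3>N^3/3$, Fatou's lemma gives the claim for all sufficiently small $\varepsilon$. ∎
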